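\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bc}{{\bf c}}\newcommand{\be}{{\bf e}}\newcommand{\bg}{{\bf g}}
\newcommand{\br}{{\bf r}}\newcommand{\bu}{{\bf u}}\newcommand{\bU}{{\bf U}}
\newcommand{\bw}{{\bf w}}\newcommand{\bx}{{\bf x}}\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}\newcommand{\bI}{{\bf I}}\newcommand{\bo}{{\bf 0}}
\newcommand{\bth}{{\boldsymbol\theta}}\newcommand{\bxi}{{\boldsymbol\xi}}
\newcommand{\bze}{{\boldsymbol\zeta}}\newcommand{\bD}{{\boldsymbol\Delta}}
\newcommand{\cB}{\mathcal{B}}\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cN}{\mathcal{N}}

\begin{document}
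\title{The Asymptotically Optimal Group Size for Byzantine-Robust Over-the-Air Computation with Public Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much of the coherent gain of over-the-air computation survives Byzantine attacks. A server has $T$ slots to aggregate bounded $p$-dimensional updates from $N$ clients. It announces which group transmits in each slot, and a fixed unknown set of $B$ attackers controls every slot to which one of them is assigned. Let $D=\min\{p,T\}$. For identical honest updates, $B=o(N)$, $D\to\infty$ and a mild growth condition on the signal-to-noise ratio (SNR), we find the minimax mean squared error of fixed-gain analog transmission, including its leading constant. It equals the error of an attack-free system with $m_*=N(1-D^{-1/B})$ clients. When $B\gg\ln D$, the resulting SNR is asymptotically $(e^2/4)\ln^2D$ times that of the best non-adaptive grouping. The same $m_*$ gives the optimal distortion exponent of arbitrary feedback codes under a per-slot power limit, when the total SNR is at most $D^{o(1)}$. Finally, for smooth strongly convex learning from fixed-gain gradient transmissions, with heterogeneous clients, $B\le N/3$ and a fixed condition number, we obtain the minimax error up to constant factors.
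\end{abstract}

\section{Introduction}

In federated learning (FL), a central server (CS) trains a model from updates computed by many clients \cite{mcmahan}. Over-the-air computation lets the wireless channel add these updates \cite{sery}. Besides saving bandwidth, this suppresses noise: when $m$ clients transmit together, the noise variance in their average falls by the \emph{coherent gain} $m^2$. However, one Byzantine client can give a sum any value it likes \cite{blanchard}, and a larger group is more likely to contain such a client.

Sifaou and Li \cite{source} address this conflict by splitting the $N$ clients at random into $G$ groups, giving each group a slot, and taking the geometric median of the results. Against $B<G/2$ attackers they prove convergence to an error floor with a heterogeneity term, a sampling term and a channel-noise term. Their later paper \cite{journal} divides the last term by the group size, which must stay below $N/(2B)$. A natural way past this limit is to learn who the attackers are. Yao et al.\ \cite{yao} adapt the groups using reputations and a clean dataset at the CS. Their identification argument supposes that contaminated groups are flagged more often than clean ones. Other defenses use trust scores \cite{ma} or group testing \cite{fedgt,jain}. On the converse side, the error floor caused by heterogeneity is known \cite{karimireddy}, and Byzantine multiple-access channels have been studied for a fixed number of users \cite{sangwan}. To our knowledge, none of these works determines the coherent gain available against attackers who choose when to misbehave.

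In this work, we determine that gain for public schedules and a fixed set of attackers. Consider $T$ slots and dimension $p$, and put
\begin{equation}\label{sizes}
D=\min\{p,T\},\qquad m_*=N\big(1-D^{-1/B}\big),\qquad
m_\circ=\frac{2N}{B+2}\Big(\frac{B}{B+2}\Big)^{B/2}.
\end{equation}
Suppose that the honest updates coincide, $B=o(N)$ and $D\to\infty$. Under the SNR conditions of Theorem~\ref{exact}, the optimal gain of fixed-gain analog transmission is $(1+o(1))m_\circ^2$ with non-adaptive schedules and $(1+o(1))m_*^2$ with adaptive ones. The size $m_*$ also governs arbitrary feedback codes. For $B\gg\ln D$ we have $m_\circ\sim2N/(eB)$ and $m_*\sim(N/B)\ln D$. The group size of \cite{source} can thus be increased by an unbounded factor, although almost every group of the new size is contaminated. On the other hand, keeping a constant fraction of the full gain $N^2$ requires both $T$ and $p$ to be exponential in $B$. We also derive the minimax rate of strongly convex learning from fixed-gain gradient transmissions, at a fixed condition number.

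Our scheme draws on three known ideas. Updates are checked against a reference, as in FLTrust \cite{fltrust}, though we have no trusted data. Participants are eliminated using running statistics, as in \cite{alistarh}. The checks are cheap because testing a Gaussian mean is easier than estimating it \cite{ingster}; norms of partial sums play a related role in robust mean testing \cite{canonne}. The new ingredient is a sequential audit that tries $D^{1-o(1)}$ groups while wasting a vanishing fraction of the slots. A matching attack shows that this exponent cannot be raised.

Section~\ref{model} gives the model and Section~\ref{approach} the scheme. Section~\ref{analysis} states the theorems, Section~\ref{numerical} evaluates the formulas, and Section~\ref{conclusion} concludes. The proofs are in the Appendix.

\section{System Model}\label{model}

There are $N$ clients. An unknown set $\cB$ of at most $B$ of them is Byzantine, where $1\le B<N$. The others form the honest set $\cH$, and we write $\alpha=B/N$. Each honest client $n$ holds an update $\bg_n\in\mathbb R^p$. The CS has $T$ slots to estimate $\bth=|\cH|^{-1}\sum_{n\in\cH}\bg_n$, and it knows a bound $K$ on $\|\bth\|$.

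\subsection{Analog over-the-air aggregation}
We use the channel-inversion precoder of \cite{source,sery}, with power budget $P$, threshold $h_{\min}$, noise variance $\sigma^2$ and an error-free downlink. All channels are assumed to exceed the threshold. Before slot $t$, the CS announces a group $\cS_t$. After division by $h_{\min}\sqrt P/K$, it receives
\begin{equation}\label{channel}
\by_t=\sum_{n\in\cS_t}\bx_{t,n}+\bz_t,\qquad \bz_t\sim\cN(\bo,s^2\bI_p),\qquad s^2=\frac{\sigma^2K^2}{Ph_{\min}^2},
\end{equation}
with independent noise in each slot. In these units, the power budget corresponds to $\|\bx_{t,n}\|=K$. We compare three classes of possibly randomized schemes, each with an arbitrary final estimator $\hat\bth$.
\begin{itemize}
\item \emph{Non-adaptive uncoded:} honest clients send $\bx_{t,n}=\bg_n$, and the schedule does not depend on the received signals. The random grouping of \cite{source} is of this kind when run at the worst-case gain used in its analysis.
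\item \emph{Adaptive uncoded:} as above, but $\cS_t$ may depend on $\by_1,\dots,\by_{t-1}$.
\item \emph{Coded:} the schedule is adaptive and the CS may broadcast any feedback. An honest client sends any function of its update, the feedback and its random seed, subject to $\|\bx_{t,n}\|\le K$ in every slot.
\end{itemize}
The total SNR of $m$ honest clients sending a common vector of norm $K$ in all slots is
\begin{equation}
\Gamma(m)=\frac{Tm^2K^2}{ps^2}=\frac{Tm^2Ph_{\min}^2}{p\sigma^2},
\end{equation}
and we write $\Gamma_*=\Gamma(m_*)$.

\subsection{Byzantine attacks}
The set $\cB$ is fixed before the protocol starts. A group is \emph{clean} if it misses $\cB$. As in \cite{source}, attackers transmit only in their own slots, and their signals are unrestricted. They may use the honest updates and everything that has happened up to and including the current slot, in particular the schedule, the honest signals and the noise. They do not know future noise or future random choices of the CS.

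Let $q(m)$ be the probability that a uniformly random group of size $m$ misses a given set of size $B$. It is also the probability that a uniformly random set of size $B$ misses a given group of size $m$. For $m\le N-B$ we have $q(m)=\prod_{i=0}^{B-1}(1-\frac m{N-i})$, so
\begin{equation}\label{q}
\Big(1-\frac m{N-B}\Big)^B\le q(m)\le\Big(1-\frac mN\Big)^B .
\end{equation}
The upper bound holds for all $m\le N$, and it equals $1/D$ at $m=m_*$. Also, $m_\circ^2$ is the maximum of $x^2(1-x/N)^B$ on $[0,N]$, attained at $x=2N/(B+2)$. Since $x/(1+x)\le1-e^{-x}\le x$ for $x\ge0$,
\begin{equation}\label{mstar}
\frac{N\ln D}{B+\ln D}\le m_*\le\frac{N\ln D}{B}.
\end{equation}

\section{Proposed Approach}\label{approach}

The CS draws two kinds of groups. \emph{Working groups} are large and use almost all the slots. Most of them may be contaminated, but there are enough of them that at least one is likely to be clean. \emph{Auditors} are small groups, most of which are clean. Their signals are too noisy to serve as the final estimate, but accurate enough to measure distances.

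Fix $\epsilon\in(0,1/100]$, and let $\delta$ be the heterogeneity bound of Assumption~\ref{as1} below. There are $M$ working groups of size $m$ and $k$ auditors of size $m_0$, where
\begin{equation}\label{par1}
k=\lceil D^{\epsilon}\rceil,\quad M=\lceil D^{1-10\epsilon}\rceil,\quad
m=\lfloor(1-11\epsilon)(1-\alpha)m_*\rfloor,\quad m_0=\max\{1,\lfloor\epsilon/\alpha\rfloor\}.
\end{equation}
The protocol has $k$ epochs of $M$ blocks each, so $J=kM$ blocks in total. To obtain a \emph{block} $\bu$, the CS schedules one working group for $\ell$ consecutive slots and divides the sum of the received signals by $\ell m$. It obtains a \emph{reference} $\br_a$ from auditor $a$ in the same way, using $\ell_0$ slots and dividing by $\ell_0m_0$. We set
\begin{equation}\label{par2}
\ell=\Big\lfloor\frac{(1-\epsilon)T}{J}\Big\rfloor,\qquad
\ell_0=\Big\lfloor\frac{\epsilon T}{k(k+1)}\Big\rfloor,\qquad
v=\frac{ps^2}{\ell m^2},\qquad v_0=\frac{ps^2}{\ell_0m_0^2}.
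\end{equation}
Thus $v$ and $v_0$ are the expected squared norms of the noise in a block and in a reference. The remaining parameters are
\begin{equation}\label{par3}
\beta=\alpha+3\epsilon,\quad \gamma=\frac{\delta}{\sqrt{\epsilon m_0}},\quad
\omega_0=\frac v{K^2},\quad \Omega=\omega_0+J,\quad
\sqrt\tau=(1+\epsilon)\big(\sqrt v+8\sqrt\Omega\,\gamma\big).
\end{equation}

For each auditor $a$, the CS keeps the sum $\bU_a$ of the blocks that this auditor has accepted, together with a weight $\omega_a$. The initial weight $\omega_0$ shrinks the estimate $\bU_a/\omega_a$ towards zero. The accumulated squared error is measured by
\begin{equation}
\Psi_a(\bU,\omega)=\|\bU-\omega\br_a\|^2-\omega^2v_0 ,
\end{equation}
and a block is accepted if it raises $\Psi_a$ by at most $\tau$. For $\delta=0$, this is just above the increase caused by honest noise. A contaminated block therefore either does about as well as an honest one or is rejected. References are collected after the blocks of the epoch, so that the attackers cannot tailor the blocks to the reference noise. Algorithm~\ref{alg} lists the steps. It uses at most $J\ell+k(k+1)\ell_0\le T$ slots.

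\begin{algorithm}[ht]
\caption{Audited aggregation}\label{alg}
\lIf{$\omega_0>J/\epsilon$}{return $\bo$}
Draw the $M$ working groups and $k$ auditors independently and uniformly (they may overlap)\;
Mark all working groups active, and set $(\bU_a,\omega_a)\gets(\bo,\omega_0)$ for $a=1,\dots,k$\;
\For{epoch $j=1,\dots,k$}{
 Receive blocks $\bu_1,\dots,\bu_M$, cycling through the active working groups\;
 Receive a fresh reference $\br_a$ from every auditor $a$\;
 \For{each auditor $a$, and $i=1,\dots,M$ in this order}{
  \eIf{$\Psi_a(\bU_a+\bu_i,\omega_a+1)-\Psi_a(\bU_a,\omega_a)\le\tau$}
  {$a$ accepts $\bu_i$, and $(\bU_a,\omega_a)\gets(\bU_a+\bu_i,\omega_a+1)$\;}{$a$ rejects $\bu_i$\;}}
 Deactivate every group that sent a block rejected by more than $\beta k$ auditors (return $\bo$ if none is left)\;}
Receive a fresh reference $\br_a$ from every auditor $a$\;
Among the $k$ candidates $\bU_a/\omega_a$, choose the $\bc$ minimizing $\hat d(\bc)=\operatorname{median}_a\sqrt{(\|\bc-\br_a\|^2-v_0)_+}$\;
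Return the projection $\hat\bth$ of $\bc$ onto the ball of radius $K$\;
\end{algorithm}

\section{Convergence Analysis}\label{analysis}

We treat aggregation first and then learning.

\begin{assumption}\label{as1}
The honest updates satisfy $\|\bth\|\le K$ and $|\cH|^{-1}\sum_{n\in\cH}\|\bg_n-\bth\|^2\le\delta^2$. The CS knows $K$, $\delta$, $B$ and $s$.
\end{assumption}

Let $\cE_{\rm na}$, $\cE_{\rm ad}$ and $\cE_{\rm cod}$ be the values of $\inf\sup\E\|\hat\bth-\bth\|^2$ for the three classes of Section~\ref{model}. The supremum is over $\cB$, the attack and the updates allowed by Assumption~\ref{as1}. Asymptotic statements refer to sequences of systems in which all parameters may vary.

\begin{theorem}\label{exact}
Let $\delta=0$, $1\le B=o(N)$, $D\to\infty$ and $\ln(2+\Gamma_*)\le D^{o(1)}$. Then
\begin{equation}\label{main1}
\cE_{\rm na}=\frac{(1+o(1))K^2}{1+\Gamma(m_\circ)},\qquad
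\cE_{\rm ad}=\frac{(1+o(1))K^2}{1+\Gamma(m_*)}.
\end{equation}
If moreover $\Gamma_*\le D^{o(1)}$, then
\begin{equation}\label{main2}
\cE_{\rm cod}=K^2\exp\big(-\Gamma_*+o(1+\Gamma_*)\big).
\end{equation}
None of the three lower bounds needs $B=o(N)$, and those in \eqref{main1} need no condition on $\Gamma_*$.
\end{theorem}
\begin{IEEEproof}See Appendix.\end{IEEEproof}

Without attackers, $m$ clients achieve the asymptotic minimax error $K^2/(1+\Gamma(m))$ by uncoded transmission \cite{pinsker}. Theorem~\ref{exact} therefore says that the attackers reduce the system to $m_*$ clients. The attack costs asymptotically nothing if $B=o(\ln D)$. If $B\gg\ln D$, adaptivity multiplies the SNR by $m_*^2/m_\circ^2\sim(e^2/4)\ln^2D$. Once $T\ge p$, further slots do not enlarge $m_*$, so no reputation or group-testing rule can eventually restore the full gain of uncoded transmission. The attack behind this bound is simple: the attackers behave honestly in groups of size up to about $m_*$ and cancel the signal in larger ones.

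The upper bound on $\cE_{\rm ad}$ follows from a result that also allows heterogeneous updates and a constant fraction of attackers.

\begin{theorem}\label{upper}
There is an absolute constant $C$ with the following property. For every $\epsilon\in(0,1/100]$ there is $D_0$ such that, under Assumption~\ref{as1}, if $1\le B\le N/3$ and $\min\{N,D\}\ge D_0$, then Algorithm~\ref{alg} satisfies
\begin{equation}
\|\hat\bth-\bth\|\le\frac{(1+C\epsilon+C\alpha)K}{\sqrt{1+\Gamma_*}}+\frac C\epsilon\sqrt\alpha\,\delta
\end{equation}
with probability at least $1-\exp(-D^{\epsilon/2})$, against every attack.
\end{theorem}
\begin{IEEEproof}See Appendix.\end{IEEEproof}

For learning, let $f=|\cH|^{-1}\sum_{n\in\cH}f_n$ be the average honest loss, and let $\bw^*$ minimize it over a closed convex set $\cW$. We restrict the domain because a strongly convex function cannot have bounded gradients on all of $\mathbb R^p$.

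\begin{assumption}\label{as2}
On $\cW$, with constants known to the CS:
\begin{itemize}
\item[(i)] $f$ is $\mu$-strongly convex and $f'$ is $L$-Lipschitz;
\item[(ii)] $|\cH|^{-1}\sum_{n\in\cH}\|f_n'(\bw)-f'(\bw)\|^2\le\delta^2$;
\item[(iii)] $|\cH|^{-1}\sum_{n\in\cH}\|f_n'(\bw)\|^2\le K^2$.
\end{itemize}
\end{assumption}

Items (ii) and (iii) are averaged forms of the per-client bounds in \cite{source}. Item (iii) enforces the power budget on average over the honest clients. In an \emph{uncoded learning scheme}, the CS adaptively chooses a group $\cS_t$ and a point $\bw_t\in\cW$ for each of $T$ slots. The scheduled honest clients send their full local gradients $f_n'(\bw_t)$ over the channel \eqref{channel}.

\begin{theorem}\label{learning}
Fix $L/\mu$, and let $1\le B\le N/3$, $\min\{N,D\}\to\infty$ and $\ln(2+\Gamma_*)\le D^{o(1)}$. Put
\[
A_*=\frac1{\mu^2}\Big(\frac BN\,\delta^2+\frac{K^2}{1+\Gamma_*}\Big).
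\]
Under Assumption~\ref{as2}, some uncoded learning scheme eventually achieves $\E\|\hat\bw-\bw^*\|^2\le C'A_*$, where $C'$ depends only on $L/\mu$. Conversely, if $\delta\le K/2$ and $\cW$ is the centered ball of radius $K/(2\mu)$, every uncoded learning scheme has worst-case mean squared error at least $(1/8-o(1))A_*$.
\end{theorem}
\begin{IEEEproof}See Appendix.\end{IEEEproof}

In our notation, the channel-noise term is of order $ps^2/\mu^2$ in \cite{source} and $ps^2G/(N\mu^2)$ in \cite{journal}, for $B/G$ bounded away from $1/2$. When $\Gamma_*\ge1$, Theorem~\ref{learning} shows that its optimal order is
\[
\frac{ps^2}{\mu^2TN^2}\Big(1+\frac{B}{\ln\min\{p,T\}}\Big)^2 .
\]
The factor $1/T$ comes from averaging. The new part is the last factor, which is the price of robustness. The heterogeneity term is the known floor of \cite{karimireddy}, so the larger groups do not raise its order. There is no sampling term because the clients use full local gradients.

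\section{Numerical Results}\label{numerical}

The table below evaluates \eqref{sizes}. The second row has the values of $N$ and $B$ from the Gaussian-attack experiment of \cite{source}, which uses groups of five clients. There we take $p=7850$, as for logistic regression on MNIST, and $T\ge p$. The entries are values of the limiting formulas, not simulations. We do not claim that Algorithm~\ref{alg} attains them at these sizes.

\begin{center}
\begin{tabular}{cccccc}
\hline
$N$&$B$&$D$&$m_\circ$&$m_*$&$m_*^2/m_\circ^2$\\
\hline
100&1&7850&38.5&100.0&8.3 dB\\
100&9&7850&7.4&63.1&18.6 dB\\
1000&50&$10^6$&14.4&241.4&24.5 dB\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}\label{conclusion}

Under the conditions of Theorem~\ref{exact}, $B$ Byzantine clients reduce an over-the-air system to $N(1-D^{-1/B})$ effective clients. This exceeds what non-adaptive grouping can achieve, and feedback coding does not enlarge it. The upper bounds rely on the set of attackers being fixed, which the analysis of \cite{source} does not require. The adaptive lower bounds rely on the schedule being public. We have not determined the exact constant for heterogeneous updates or for a constant fraction of attackers, and we have not treated channel truncation.

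\section*{Appendix}

We use three standard facts about Gaussian vectors.
\begin{itemize}
\item A standard normal variable exceeds $\sqrt{2x}$ in absolute value with probability at most $2e^{-x}$.
\item Each of the events $\chi^2_d\ge d+2\sqrt{dx}+2x$ and $\chi^2_d\le d-2\sqrt{dx}$ has probability at most $e^{-x}$ \cite[Lemma 1]{laurent}.
\item Among balls of a given radius, the one centered at the mean has the largest probability under an isotropic Gaussian law \cite{anderson}.
\end{itemize}
Constants hidden in $O(\cdot)$ are absolute.

\subsection{The audit}

Assume the hypotheses of Theorem~\ref{upper}, with $D_0$ large in terms of $\epsilon$. In this subsection $m$ may be any integer with $m_0\le m\le m_*$, and the deactivation step may be kept or omitted. We have $m_0\ge\epsilon/(2\alpha)$, so $\gamma\le\sqrt{2\alpha}\,\delta/\epsilon$ and, by \eqref{mstar}, $m/m_0\le(2/\epsilon)\ln D$. For large $D$,
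\begin{equation}\label{facts}
D\ge\max\{10k^8J,\,16k^{11}\},\qquad k\le M,\qquad J\ell\ge(1-2\epsilon)T,\qquad v_0\le k^3v/J .
\end{equation}
The last inequality holds because $Jv_0/v\le(T/\ell_0)(m/m_0)^2\le16\epsilon^{-3}k^2\ln^2D$. Also
\begin{equation}\label{ratio}
J/\omega_0=(J\ell/T)\,\Gamma(m)\ge(1-2\epsilon)\Gamma(m).
\end{equation}
If $\omega_0>J/\epsilon$, then $\Gamma(m)\le2\epsilon$, and the output $\bo$ satisfies \eqref{auditbound} below for every $\phi\in[0,1]$. We may therefore assume $\omega_0\le J/\epsilon$, so that $\Omega\le2J/\epsilon$.

Call a group \emph{good} if it is clean and the average of its updates is within distance $\gamma$ of $\bth$. Given that a random group of size at least $m_0$ is clean, it is a uniform sample without replacement from $\cH$. Its average then has mean squared deviation at most $\delta^2/m_0$. By Markov's inequality, it is good with conditional probability at least $1-\epsilon$.

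\begin{lemma}\label{audit}
Except with probability $e^{-2\epsilon^2k}+D^2e^{-k}$, the following statements hold.
\begin{itemize}
\item[(a)] At most $\beta k$ auditors are not good.
\item[(b)] Every good auditor accepts every block sent by a good working group.
\item[(c)] If the algorithm reaches its last step and some good auditor has accepted at least $\phi J$ blocks, where $\phi\ge1/10$, then
\begin{equation}\label{auditbound}
\|\hat\bth-\bth\|\le\frac{(1+O(\epsilon))K}{\sqrt{1+\phi\Gamma(m)}}+O(\gamma).
\end{equation}
\end{itemize}
\end{lemma}

\begin{IEEEproof}
An auditor fails to be good with probability at most $m_0\alpha+\epsilon\le\alpha+2\epsilon$. Hoeffding's inequality gives (a), except with probability $e^{-2\epsilon^2k}$. From now on, condition on the groups.

\emph{Step 1: noise events.} Fix a good auditor $a$, with average update $\bth_a$, and fix an epoch. Write $(\bU,\omega)$ for the auditor's current state, and put
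\[
\bxi=\br_a-\bth_a,\qquad \chi=\|\bxi\|^2-v_0,\qquad \be_i=\bu_i-\bth_a,\qquad \bD=\bU-\omega\bth_a .
\]
Let $\Pi$ be the orthogonal projection onto the span of $\be_1,\dots,\be_M$ and the value of $\bD$ at the start of the epoch. This span has dimension at most $M+1$ and contains $\bD$ throughout the epoch. The spanning vectors are determined before the references are sent, so they are independent of $\bxi\sim\cN(\bo,(v_0/p)\bI_p)$. The tail bounds with $x=k$, followed by \eqref{facts}, give
\begin{align}
|\chi|&\le4v_0\sqrt{k/p}\le\frac{v}{k^2J},\label{g1}\\
\|\Pi\bxi\|&\le\sqrt{5(M+1)v_0/p}\le\frac{\sqrt v}{k^2\sqrt J},\label{g2}\\
|\langle\be_i,\bxi\rangle|&\le\|\be_i\|\sqrt{2kv_0/p}\le\frac{\|\be_i\|\sqrt v}{k^2J}\qquad(1\le i\le M).\label{g3}
\end{align}
For the final references we use \eqref{g1}, and \eqref{g3} with the $k$ vectors $\bc-\bth_a$ in place of the $\be_i$, where $\bc$ ranges over the candidates.

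Now let block $i$ come from a good group, and let $\bze\sim\cN(\bo,(v/p)\bI_p)$ be its noise. The value of $\bD$ just before this block is examined is a function of $\bxi$ and of the signals received before the block was sent. These are jointly independent of $\bze$. Hence the same tail bounds give
\begin{equation}\label{g4}
\|\bze\|\le(1+k^{-2})\sqrt v,\qquad
|\langle\bD,\bze\rangle|\le\|\bD\|\sqrt{2kv/p}\le\frac{\|\bD\|\sqrt v}{k^2\sqrt J}.
\end{equation}
Over all auditors, epochs and blocks, the probability that one of \eqref{g1}--\eqref{g4} fails is at most $8Mk(k+1)e^{-k}\le D^2e^{-k}$. Assume that none fails. The rest of the proof is deterministic.

\emph{Step 2: the accepted sum stays accurate.} Expanding the square,
\begin{equation}\label{expand}
\Psi_a(\bU,\omega)=\|\bD\|^2-2\omega\langle\bD,\bxi\rangle+\omega^2\chi .
\end{equation}
By \eqref{g2} and the AM--GM inequality, $2\omega|\langle\bD,\bxi\rangle|\le k^{-2}(\|\bD\|^2+\Omega^2v/J)$. By \eqref{g1}, $\omega^2|\chi|\le k^{-2}\Omega^2v/J$. Put $Z=2\Omega^2\tau/J$. Since $v\le\tau$,
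\[
(1-k^{-2})(\|\bD\|^2+Z)\le\Psi_a+Z\le(1+k^{-2})(\|\bD\|^2+Z).
\]
The acceptance rule ensures that $\Psi_a-\omega\tau$ never increases within an epoch. If $(\bD',\omega')$ are the values at the start of the epoch, it follows that
\[
\|\bD\|^2+Z\le\frac{1+k^{-2}}{1-k^{-2}}\Big(\|\bD'\|^2+Z+(\omega-\omega')\tau\Big).
\]
Before the first epoch, $\|\bD\|\le\omega_0(K+\gamma)=\sqrt{\omega_0}(\sqrt v+\sqrt{\omega_0}\gamma)\le\sqrt{\omega_0\tau}$. Induction over the $k$ epochs gives $\|\bD\|^2+Z\le(1+3/k)(\omega\tau+Z)$ for large $k$. As $\omega\le\Omega\le2J/\epsilon$, we conclude for large $k$ that, at all times,
\begin{equation}\label{invariant}
\|\bD\|^2\le(\omega+\epsilon J)\tau\le2\Omega\tau .
\end{equation}

\emph{Step 3: good blocks are accepted.} For a block from a good group, $\|\be_i-\bze\|\le2\gamma$. Thus $\|\be_i\|\le2\gamma+(1+k^{-2})\sqrt v\le\sqrt\tau$. By \eqref{expand}, the increment tested by the algorithm is
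\[
\Big[2\langle\bD,\be_i-\bze\rangle+\|\be_i\|^2\Big]
+\Big[2\langle\bD,\bze\rangle-2\langle\bD,\bxi\rangle-2(\omega+1)\langle\be_i,\bxi\rangle+(2\omega+1)\chi\Big].
\]
By \eqref{invariant} and the definition of $\tau$, the first bracket is at most
\[
\sqrt\tau\Big(4\sqrt{2\Omega}\,\gamma+2\gamma+(1+k^{-2})\sqrt v\Big)\le\frac{1+k^{-2}}{1+\epsilon}\,\tau .
\]
By \eqref{g1}--\eqref{g4}, \eqref{invariant} and $\omega+1\le\Omega$, the second bracket is at most
\[
\Big(4\sqrt{2\Omega/J}+4\Omega/J\Big)\frac{\tau}{k^2}\le\frac{20\tau}{\epsilon k^2}.
\]
The sum is at most $\tau$ for large $k$, which proves (b).

\emph{Step 4: the final choice.} The auditor in (c) ends with $\omega\ge\omega_0+\phi J\ge\Omega/10$. By \eqref{invariant}, its candidate is within distance
\[
\gamma+\sqrt{(1+10\epsilon)\tau/\omega}\le(1+O(\epsilon))\sqrt{v/\omega}+O(\gamma)
\]
of $\bth$. By \eqref{ratio}, $v/\omega\le K^2/(1+(1-2\epsilon)\phi\Gamma(m))$.

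Put $\lambda=\sqrt v/(k\sqrt J)$. Take any candidate $\bc$ and any good auditor $a$, and let $d=\|\bc-\bth_a\|$. Step 1 gives
\[
d^2-2d\lambda-\lambda^2\le\|\bc-\br_a\|^2-v_0\le(d+\lambda)^2 .
\]
The left side is at least $(d-3\lambda)^2$ when $d\ge3\lambda$. So in all cases the term of auditor $a$ in the median is within $3\lambda$ of $d$. More than half of the auditors are good, since $\beta<0.37$. Hence $|\hat d(\bc)-\|\bc-\bth\||\le3\lambda+\gamma$ for every candidate, and the chosen candidate is worse than the best one by at most $6\lambda+2\gamma$. For large $k$, $\lambda\le\epsilon\sqrt{v/\Omega}\le\epsilon\sqrt{v/\omega}$. The projection does not increase the error, so (c) follows.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{upper}}

Take $m$ as in \eqref{par1}. For $\ln D\ge2$, \eqref{mstar} gives $m_*\ge2N/(B+2)\ge2/(3\alpha)$ and $m_*\ge\frac12\min\{N,\ln D\}$. For large $D_0$, therefore,
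\[
m\ge(1-12\epsilon)(1-\alpha)m_*\ge m_*/2\ge m_0 ,
\]
and Lemma~\ref{audit} applies. By \eqref{q} and Bernoulli's inequality,
\[
q(m)\ge\big(1-(1-11\epsilon)m_*/N\big)^B\ge(1-m_*/N)^{(1-11\epsilon)B}=D^{-1+11\epsilon}.
\]
Hence some working group is good, except with probability $\exp(-(1-\epsilon)D^\epsilon)$. Together with Lemma~\ref{audit}, the total failure probability is at most $\exp(-D^{\epsilon/2})$ for large $D$. Outside this event, (a) and (b) show that a good working group is never deactivated.

Call a block \emph{lost} if more than $\beta k$ auditors reject it. Let $M_j\ge1$ be the number of active groups after $j-1$ epochs. In epoch $j$, each of them sends at most $\lceil M/M_j\rceil\le2M/M_j$ blocks, and each group with a lost block is deactivated. The number of lost blocks is therefore at most
\[
2M\sum_{j=1}^k\frac{M_j-M_{j+1}}{M_j}\le2M\sum_{j=1}^k\ln\frac{M_j}{M_{j+1}}\le2M\ln M\le\epsilon J .
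\]
Every other block is rejected by at most a fraction $\beta/(1-\beta)$ of the good auditors. By averaging, some good auditor accepts at least $\phi J$ blocks, where $\phi=(1-\epsilon)(1-2\beta)/(1-\beta)>0.4$. Both $1/\phi$ and $m_*/m$ are $1+O(\epsilon+\alpha)$. The theorem now follows from \eqref{auditbound} and $\gamma\le\sqrt{2\alpha}\,\delta/\epsilon$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{exact}: upper bounds}

\emph{Adaptive uncoded schemes.} Apply Theorem~\ref{upper} with $\delta=0$. The failure event adds at most $4K^2\exp(-D^{\epsilon/2})=o(K^2/(1+\Gamma_*))$ to the mean squared error. Since $\alpha\to0$ and $\epsilon$ is arbitrary, the bound follows.

\emph{Non-adaptive schemes.} Run Algorithm~\ref{alg} without deactivation and with $m=\lfloor2N/(B+2)\rfloor$, which lies in $[m_0,m_*]$ and tends to infinity. The schedule is then non-adaptive, and each working group sends one block per epoch. By \eqref{q},
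\[
q(m)\ge\Big(\frac B{B+2}\Big)^B\Big(1-\frac{2\alpha}{(1-\alpha)B}\Big)^B\ge(1-o(1))\Big(\frac B{B+2}\Big)^B\ge e^{-2}-o(1).
\]
As $\delta=0$, clean groups are good. By Hoeffding's inequality, at least a fraction $\phi=(1-\epsilon)q(m)\ge1/10$ of the working groups are good, except with probability $e^{-\epsilon^2M/50}$. Parts (b) and (c) of Lemma~\ref{audit} give \eqref{auditbound} with $\phi m^2\ge(1-\epsilon-o(1))m_\circ^2$. The failure event is negligible as before, because $m_\circ\le m_*$.

\emph{Coded schemes.} We repeatedly amplify the residual error, in the manner of Schalkwijk and Kailath \cite{sk}. Fix a small $b>0$, and put $\epsilon=b^2$ and $I=\lfloor\Gamma_*/b\rfloor$. If $I=0$, output $\bo$. Otherwise use $I$ stages of $T'=\lfloor T/I\rfloor$ slots each. Since $I\le D^{o(1)}$, we have $T'\sim T/I$ and $D'=\min\{p,T'\}=D^{1-o(1)}$. By concavity of $x\mapsto1-e^{-x/B}$, the value of $m_*$ for one stage is at least $(\ln D'/\ln D)m_*$. The value of $\Gamma_*$ for one stage is thus at least $(1-o(1))b$.

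Start from $\hat\bth_0=\bo$ and $K_0=K$. In stage $i+1$, the CS broadcasts $\hat\bth_i$ and runs Algorithm~\ref{alg} with fresh groups. The clients use the update $(K/K_i)(\bth-\hat\bth_i)$, clipped to norm $K$. The CS multiplies the result by $K_i/K$ and adds it to $\hat\bth_i$ to obtain $\hat\bth_{i+1}$. If $\|\hat\bth_i-\bth\|\le K_i$, no clipping occurs. Outside its failure event, Theorem~\ref{upper} then eventually gives
\[
\|\hat\bth_{i+1}-\bth\|^2\le\frac{1+O(b^2)}{1+b}K_i^2\le e^{-b(1-C_1b)}K_i^2=:K_{i+1}^2
\]
for an absolute constant $C_1$. Hence $K_I^2\le K^2\exp(-(1-C_1b)(\Gamma_*-b))$, which also holds for $I=0$. Some stage fails with probability at most $I\exp(-(D')^{\epsilon/2})=o(e^{-\Gamma_*})$. Projecting the final estimate onto the ball of radius $K$ makes this event negligible. Letting $b\to0$ gives the upper bound in \eqref{main2}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{exact}: lower bounds}

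Fix $\epsilon\in(0,1/100]$, and now put $m=(1+\epsilon)m_*$. Call slot $t$ \emph{large} if $|\cS_t|>m$, and \emph{small} otherwise. All clients hold the same $\bth$, drawn from a prior, and $\cB$ is an independent uniformly random set of size $B$. The attackers follow the protocol in small slots. In a large slot that is not clean, they transmit the negative of the honest sum, so that $\by_t=\bz_t$.

Let $\mathbb P$ be the resulting joint law of $\bth$, $\cB$, all random seeds and the received signals. Let $\mathbb Q$ be the law in which \emph{every} large slot returns pure noise. Under $\mathbb Q$, the set $\cB$ is independent of the other variables.

\begin{lemma}\label{erase}
Suppose that $\ln D\ge2$ and that every signal prescribed by the protocol has norm at most $\psi(\bth)$, where $\E\psi(\bth)^2\le\Lambda^2$. Then the total variation distance satisfies
\[
{\rm TV}(\mathbb P,\mathbb Q)\le D^{-\epsilon/2}\max\big\{1,\sqrt{\Gamma(m)}\,\Lambda/K\big\}.
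\]
\end{lemma}

\begin{IEEEproof}
For a group size $x>m$, \eqref{q} and Bernoulli's inequality give $q(x)\le D^{-x/m_*}$. The function $x^2D^{-x/m_*}$ is decreasing for $x\ge m_*$, because $\ln D\ge2$. Hence
\[
q(x)\le D^{-1-\epsilon},\qquad x^2q(x)\le m^2D^{-1-\epsilon}.
\]

Suppose that $D=T$. Couple the two experiments using the same $\bth$, $\cB$, seeds and noise. They agree unless the $\mathbb Q$-experiment schedules a large clean group. Its schedule is independent of $\cB$, so this has probability at most $TD^{-1-\epsilon}=D^{-\epsilon}$.

Suppose that $D=p$. Let $\bar\bx_t$ be the sum of the signals prescribed for $\cS_t$. It is a function of $\bth$, the seeds and $\by_1,\dots,\by_{t-1}$, and $\|\bar\bx_t\|\le|\cS_t|\psi(\bth)$. The conditional laws of $\by_t$ under $\mathbb P$ and $\mathbb Q$ differ only in large clean slots, where they differ by the shift $\bar\bx_t$. The chain rule and the independence of $\cB$ under $\mathbb Q$ give
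\[
{\rm KL}(\mathbb Q\|\mathbb P)=\sum_{t=1}^T\E_{\mathbb Q}\Big[{\bf 1}\{|\cS_t|>m\}\,q(|\cS_t|)\frac{\|\bar\bx_t\|^2}{2s^2}\Big]
\le\frac{Tm^2\Lambda^2}{2s^2}D^{-1-\epsilon}=\frac{\Gamma(m)\Lambda^2}{2K^2}D^{-\epsilon}.
\]
The inequality ${\rm TV}\le\sqrt{{\rm KL}/2}$ finishes the proof.
\end{IEEEproof}

\emph{Adaptive uncoded schemes.} An uncoded scheme can be run with any $\bth\in\mathbb R^p$. As in \cite{pinsker}, we use a Gaussian prior concentrated inside the ball:
\[
\bth\sim\cN\big(\bo,(\Lambda^2/p)\bI_p\big),\qquad \Lambda^2=\frac{(1-\epsilon)K^2}{1+\epsilon\Gamma(m)}.
\]
Then $\|\bth\|\le K$ with probability $1-o(1)$. Since $\Gamma(m)\Lambda^2/K^2\le1/\epsilon$, Lemma~\ref{erase} with $\psi(\bth)=\|\bth\|$ gives ${\rm TV}(\mathbb P,\mathbb Q)=o(1)$.

The schedule is determined by the seeds and the past signals. Under $\mathbb Q$, the likelihood of $\bth$ is therefore proportional to $\prod_{t\ \rm small}\exp(-\|\by_t-|\cS_t|\bth\|^2/(2s^2))$. The posterior is Gaussian with covariance $(V/p)\bI_p$, where
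\[
\frac1V=\frac1{\Lambda^2}+\sum_{t\ \rm small}\frac{|\cS_t|^2}{ps^2}\le\frac1{\Lambda^2}+\frac{\Gamma(m)}{K^2}\le(1+O(\epsilon))\frac{1+\Gamma_*}{K^2}.
\]
By the third Gaussian fact, the event $\|\hat\bth-\bth\|^2\le(1-\epsilon)V$ has $\mathbb Q$-probability at most $\Pr(\chi_p^2\le(1-\epsilon)p)=o(1)$. Thus, with $\mathbb P$-probability $1-o(1)$,
\[
\|\bth\|\le K\qquad\text{and}\qquad\|\hat\bth-\bth\|^2\ge(1-O(\epsilon))\frac{K^2}{1+\Gamma_*}.
\]
The worst-case error is at least $\E_{\mathbb P}[\|\hat\bth-\bth\|^2{\bf 1}\{\|\bth\|\le K\}]$. Letting $\epsilon\to0$ proves the bound.

\emph{Non-adaptive schemes.} Let the attackers cancel the signal in every slot that is not clean, and use the Gaussian prior with $\Lambda^2=(1-\epsilon)K^2$. Condition on the schedule and on $\cB$. The posterior then has covariance $(V/p)\bI_p$, where
\[
\frac1V=\frac1{\Lambda^2}+\frac X{ps^2},\qquad X=\sum_{t\ \rm clean}|\cS_t|^2 .
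\]
As above, $\|\bth\|\le K$ and $\|\hat\bth-\bth\|^2\ge(1-\epsilon)V$ hold together with conditional probability $1-o(1)$, uniformly in the conditioning. The worst-case error is therefore at least $(1-\epsilon-o(1))\E V$. The schedule is independent of $\cB$, so $\E X\le T\max_xx^2q(x)\le Tm_\circ^2$. Jensen's inequality gives $\E V\ge(1-\epsilon)K^2/(1+\Gamma(m_\circ))$, and we let $\epsilon\to0$.

\emph{Coded schemes.} Let $\bth$ be uniform in the ball of radius $K$. Since $\Gamma_*\le D^{o(1)}$, Lemma~\ref{erase} with $\psi=\Lambda=K$ gives ${\rm TV}(\mathbb P,\mathbb Q)=o(1)$. We finish with a strong-converse argument of Arimoto's type \cite{arimoto}. Let $\mathbb Q_0$ be the law in which all slots return pure noise. Then
\[
\frac{d\mathbb Q}{d\mathbb Q_0}=\prod_{t\ \rm small}\exp\Big(\frac{\langle\bar\bx_t,\by_t\rangle}{s^2}-\frac{\|\bar\bx_t\|^2}{2s^2}\Big),
\]
and $\|\bar\bx_t\|\le mK$ in small slots. Integrating out $\by_T,\dots,\by_1$ in turn gives
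\[
\E_{\mathbb Q_0}\Big(\frac{d\mathbb Q}{d\mathbb Q_0}\Big)^{1+\epsilon}\le\exp\Big(\frac{\epsilon(1+\epsilon)Tm^2K^2}{2s^2}\Big)=\exp\Big(\frac{\epsilon(1+\epsilon)p\Gamma(m)}2\Big).
\]
Put $x=(1+\epsilon)(\Gamma(m)+\epsilon)$, and let $F$ be the event $\|\hat\bth-\bth\|^2\le K^2e^{-x}$. Under $\mathbb Q_0$ the estimate is independent of $\bth$, so comparing volumes gives $\mathbb Q_0(F)\le e^{-px/2}$. By H\"older's inequality,
\[
\mathbb Q(F)\le e^{\epsilon p\Gamma(m)/2}\,\mathbb Q_0(F)^{\epsilon/(1+\epsilon)}\le e^{-\epsilon^2p/2}.
\]
Hence $\mathbb P(F)=o(1)$ and $\cE_{\rm cod}\ge(1-o(1))K^2e^{-x}$. Since $x=\Gamma_*+O(\epsilon)(1+\Gamma_*)$, the lower bound in \eqref{main2} follows. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{learning}}

\emph{Upper bound.} Assumption~\ref{as2} gives $\|f'\|\le K$ on $\cW$, so by strong convexity $\cW$ has diameter at most $2K/\mu$. Put
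\[
\eta=\frac\mu{L^2},\quad \varrho=1-\frac{\mu^2}{2L^2},\quad
R=\Big\lceil\frac{\ln(2+\Gamma_*)}{1-\varrho}\Big\rceil,\quad
T_j=\Big\lceil\sqrt T+\frac{1-\varrho}2\varrho^{R-j}T\Big\rceil\quad(1\le j\le R).
\]
Since $R\le D^{o(1)}$, eventually $\sum_jT_j\le T$. Start from any $\bw^{(0)}\in\cW$. In round $j$, run Algorithm~\ref{alg} on the updates $f_n'(\bw^{(j-1)})$, with fresh groups, $T_j$ slots and $\epsilon=1/100$. Call the output $\hat\bth_j$, and let $\bw^{(j)}$ be the projection of $\bw^{(j-1)}-\eta\hat\bth_j$ onto $\cW$. The exact projected gradient step fixes $\bw^*$ and has Lipschitz constant at most $(1-2\eta\mu+\eta^2L^2)^{1/2}\le\varrho$. Therefore
\begin{equation}\label{recursion}
\|\bw^{(R)}-\bw^*\|\le\frac{2K}\mu\varrho^R+\eta\sum_{j=1}^R\varrho^{R-j}\|\hat\bth_j-f'(\bw^{(j-1)})\| .
\end{equation}
We have $\min\{p,T_j\}\ge\sqrt D$. So in round $j$ the value of $m_*$ is at least half its overall value, and the value of $\Gamma_*$ is at least $\frac18(1-\varrho)\varrho^{R-j}$ times its overall value. Apply Theorem~\ref{upper} conditionally on the earlier rounds. Except with probability $R\exp(-D^{1/400})=o(1/(1+\Gamma_*))$, every round satisfies
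\[
\|\hat\bth_j-f'(\bw^{(j-1)})\|\le C_2\Big(\frac{\varrho^{-(R-j)/2}K}{\sqrt{1+\Gamma_*}}+\sqrt\alpha\,\delta\Big),
\]
where $C_2$ depends only on $L/\mu$. Insert this in \eqref{recursion}, sum the geometric series, and use $\eta\le1/\mu$ and $\varrho^R\le1/(2+\Gamma_*)$. On the failure event the squared error is at most $4K^2/\mu^2$. This gives $\E\|\bw^{(R)}-\bw^*\|^2\le C'A_*$.

\emph{Lower bound.} Take $f_n(\bw)=\frac\mu2\|\bw\|^2-\langle\bg_n,\bw\rangle$. First let $\bg_n=\bth$ for all $n$, with $\|\bth\|\le K/2$. Assumption~\ref{as2} holds and $\bw^*=\bth/\mu$. Replacing $\by_t$ by $|\cS_t|\mu\bw_t-\by_t$ turns a learning scheme into an adaptive uncoded scheme for estimating $\bth$. The lower bound in \eqref{main1}, with radius $K/2$ and the same $s$, shows that the worst-case error is at least $(1-o(1))K^2/(\mu^2(4+\Gamma_*))$.

Next we use the two-point construction of \cite{karimireddy}. Let the first $B$ clients share a vector $\bg_n$ of norm $\delta/\sqrt\alpha$, let $\bg_n=\bo$ for the others, and let all clients follow the protocol. If all are honest, then $\|\bw^*\|=\sqrt\alpha\,\delta/\mu$. If the first $B$ are Byzantine, then $\bw^*=\bo$. Both cases satisfy Assumption~\ref{as2}, because $\delta\le K/2$, and they give the same law of received signals. One of them has error at least $\alpha\delta^2/(4\mu^2)$. The larger of the two lower bounds is at least $(1/8-o(1))A_*$. \hfill$\blacksquare$

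\end{document}
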